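\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}

\begin{document}
\begin{frontmatter}

\title{A short proof of the mean and variance formulas for a queuing model of axonal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Molecular motors supply a synapse with proteins in discrete packets, so the amount held by the synapse fluctuates. Bressloff calculated its long-time mean and variance in a model where independent motor particles enter the axon at renewal times with finite mean spacing, each carrying $C$ resources with independent exponential lifetimes. For periodic insertion he found that the Fano factor does not depend on the period, grows with $C$ and with the degradation rate, and lies between explicit bounds. We give a short proof of these results without generating functions, binomial moments or Laplace transforms. It consists of three integrals for one particle, the law of total variance, and one integration in time. The formulas hold as long-time averages for every insertion law with finite mean, and the key renewal theorem turns the averages into ordinary limits when the law is nonlattice. For periodic insertion ordinary limits need not exist, and the Fano factor is the ratio of the period averages of the variance and the mean.
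\end{abstract}

\end{frontmatter}

\section{Introduction}

A neuron makes many of its synaptic proteins in the cell body and ships them down the axon in vesicles pulled by molecular motors. A synapse therefore receives its supplies in packets, at random times, and uses them up one molecule at a time. Advection-diffusion equations describe the average supply but not the resulting noise. To study the noise one can regard the synapse as an infinite-server queue \cite{Takacs,Liu}, with a vesicle as a batch of customers and the lifetime of a molecule as its service time. Kim and Bressloff used this approach for morphogen transport along cytonemes \cite{Kim}, and Bressloff extended it to an axon with several synapses \cite{B}.

The main result of \cite{B} concerns particles that are inserted at independent, identically distributed intervals of mean $\Delta_0$. Each particle independently reaches the $k$-th synapse with probability $\pi_k$, and if it does so it releases $C$ resources that degrade at rate $\gamma$. The long-time mean number of resources is $C\pi_k/(\gamma\Delta_0)$, and there is a companion formula for the variance. For periodic insertion the ratio of the variance to the mean, or Fano factor, can be written as
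\begin{equation}\label{fano}
\Sigma_k=\frac{C+1}{2}-\frac{C\pi_k}{2}\,\E\,\e^{-\gamma|Y-Y'|},
\end{equation}
where $Y$ and $Y'$ are the travel times of two independent particles that reach the synapse. In the periodic case the mean and variance can oscillate forever, and each must be averaged over a period. This averaging is implicit in \cite{B}, where steady-state values are read off from Laplace transforms at $s\to0$. We check in section 4.2 that our averages are exactly those values.

The derivation in \cite{B} starts from an integral equation for a generating function and differentiates it to obtain a hierarchy of binomial moments. A product term is removed by squaring the first-moment equation. The result is Laplace transformed, a triple integral is evaluated, and a rescaling argument gives the lower bound on $\Sigma_k$. We know of no other derivation of these formulas. Related work treats a single particle that searches repeatedly \cite{B2}, finitely many servers \cite{GB}, and Poisson insertion, for which the arrivals at the target are again Poisson \cite{GLB}.

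Our aim is to show that it is easier to work with the variance from the start. Variances of independent contributions add, so the product term never appears. What remains is the time integral of the variance due to \emph{one} particle, and this only requires knowing how long two resources coexist. The answer comes out in the form (\ref{fano}), from which the monotonicity and the bounds can be read off.

The ingredients are classical. Computing a mean from total residence time is the idea behind Little's law \cite{Little}. Overlaps of service times appear in the theory of peakedness \cite{Eckberg}. The closest precedent for our one-particle calculation is the heavy-traffic variance of Pang and Whitt \cite{PW} for batches with dependent service times, which involves the expected minimum of two service times. Exact variances for second-order stationary arrivals are given in \cite{DD}. Sums of independent responses started at renewal times are studied in \cite{IMM}, and applying the law of total variance at the first step is a standard device for branching processes \cite{JN}. Our contribution is to combine these ideas into a short exact argument, which uses no result from these papers or from \cite{B}. The only theorem we quote is the key renewal theorem. It is needed only to prove that ordinary limits exist for nonlattice insertion, a point that is assumed in \cite{B}.

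Section 2 sets up the model and evaluates the one-particle integrals. Section 3 derives and integrates the renewal equations for the mean and variance. Section 4 obtains the formulas, settles the existence of limits, and collects the results in Theorem \ref{main}. Section 5 comments on higher moments and on sampling.

\section{Transport and delivery model}

\subsection{Search by one particle}

In \cite{B} a particle drifts and diffuses along an interval containing partially absorbing point synapses. Fix a synapse $k$ and let $\T$ be the time from the insertion of a particle to its capture by this synapse, with $\T=\infty$ if that never happens. All we use about the motion is that $\T$ has a possibly defective density $J_k$ on $(0,\infty)$, the probability flux into the synapse, and that
\[
\pi_k=\P[\T<\infty]=\int_0^\infty J_k(y)\,dy>0 .
\]
Let $Y,Y'$ be independent with density $J_k/\pi_k$, and put
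\begin{equation}\label{R}
R_k(\gamma)=\E\,\e^{-\gamma|Y-Y'|}.
\end{equation}

\subsection{Resources due to one particle}

The particle carries $C\geq1$ resources. Their lifetimes after delivery, $S_1,\dots,S_C$, are exponential with rate $\gamma>0$ and are independent of each other and of $\T$. At time $t$ after insertion, the number of them present in the synapse is
\[
X(t)=\sum_{d=1}^C \mathbf 1\{\T\le t<\T+S_d\}.
\]
Write $m(t)=\E X(t)$ and $w(t)=\Var X(t)$, so that
\begin{equation}\label{m}
m(t)=C\pi_k\,\E\big[\e^{-\gamma(t-Y)}\mathbf 1\{Y\le t\}\big].
\end{equation}

If the particle is captured, resource $d$ is present for a time $S_d$ of mean $1/\gamma$. Two distinct resources $d,d'$ are present together for a time $\min(S_d,S_{d'})$ of mean $1/(2\gamma)$. Since $X$ counts resources and $X^2$ counts ordered pairs,
\begin{align}
\int_0^\infty m(t)\,dt&=\frac{C\pi_k}{\gamma},\label{I1}\\
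\int_0^\infty \E[X(t)^2]\,dt&=\pi_k\left(\frac C\gamma+\frac{C(C-1)}{2\gamma}\right)=\frac{C\pi_k}{\gamma}\,\frac{C+1}{2}.\label{I2}
\end{align}
Multiplying (\ref{m}) by the same expression with $Y'$ in place of $Y$ gives
\begin{equation}\label{I3}
\int_0^\infty m(t)^2dt=C^2\pi_k^2\,\E\int_{\max(Y,Y')}^\infty\e^{-\gamma(2t-Y-Y')}dt=\frac{C^2\pi_k^2}{2\gamma}R_k(\gamma).
\end{equation}
Subtracting (\ref{I3}) from (\ref{I2}), and taking (\ref{fano}) as the definition of $\Sigma_k$, we obtain
\begin{equation}\label{Iw}
\int_0^\infty w(t)\,dt=\frac{C\pi_k}{\gamma}\,\Sigma_k .
\end{equation}

\section{The multiparticle queue}

\subsection{Renewal equations for the mean and variance}

Particles are inserted at times $0=t_1<t_2<\cdots$. The gaps are independent copies of a positive random variable $\Delta$ with mean $\Delta_0<\infty$. Periodic insertion is the case $\Delta\equiv\Delta_0$. The synapse is initially empty, and at time $t$ it holds
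\[
N_k(t)=\sum_{j\ge1}X_j(t-t_j)
\]
resources, where the $X_j$ are independent copies of $X$, independent of the insertion times. Define
\[
B(t)=\E N_k(t),\qquad V(t)=\Var N_k(t),\qquad \M(t)=\Var[B(t-\Delta)].
\]
These functions vanish for $t<0$. They are locally bounded, because $N_k(t)\le C\nu(t)$, where the number $\nu(t)$ of insertions in $[0,t]$ has a geometric tail: $\P[\nu(t)>n]=\P[t_{n+1}\le t]\le \e^t(\E\e^{-\Delta})^n$.

As in \cite{B}, separate the first particle from the others:
\begin{equation}\label{split}
N_k(t)=X_1(t)+N_k^*(t-t_2).
\end{equation}
Here $N_k^*$ has the law of $N_k$, and $X_1$, $t_2$, $N_k^*$ are independent. Given $t_2$, the last term has mean $B(t-t_2)$ and variance $V(t-t_2)$. The laws of total expectation and total variance therefore give
\begin{subequations}\label{ren}
\begin{align}
B(t)&=m(t)+\E B(t-\Delta),\\
V(t)&=w(t)+\M(t)+\E V(t-\Delta).
\end{align}
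\end{subequations}

\subsection{Long-time averages}

For a locally bounded function $f$ that vanishes for $t<0$, define its long-time average over one insertion interval by
\begin{equation}\label{avg}
\overline f=\lim_{t\to\infty}\frac1{\Delta_0}\,\E\int_{t-\Delta}^t f(u)\,du .
\end{equation}
For periodic insertion this is the limiting average over one period. If $f(t)$ has a finite limit, then $\overline f$ equals that limit by dominated convergence.

Both equations (\ref{ren}) have the form
\begin{equation}\label{gen}
f(t)-\E f(t-\Delta)=q(t),\qquad q\ge0 .
\end{equation}
Integrating from $0$ to $t$ gives $\E\int_{t-\Delta}^tf(u)\,du=\int_0^tq(u)\,du$. Hence $\overline f$ exists in $[0,\infty]$, and
\begin{equation}\label{balance}
\overline f=\frac1{\Delta_0}\int_0^\infty q(u)\,du .
\end{equation}

\section{Mean, variance and Fano factor}

\subsection{The formulas}

Applying (\ref{balance}) to (\ref{ren}) and inserting (\ref{I1}) and (\ref{Iw}) yields
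\begin{equation}\label{result}
\overline B=\frac{C\pi_k}{\gamma\Delta_0},\qquad
\overline V=\Sigma_k\,\overline B+\frac1{\Delta_0}\int_0^\infty\M(t)\,dt .
\end{equation}
For periodic insertion $B(t-\Delta)$ is not random, so $\M=0$ and
\begin{equation}\label{per}
\overline V/\,\overline B=\Sigma_k=\frac12+\frac C2\big(1-\pi_kR_k(\gamma)\big).
\end{equation}
The period does not appear. Since $0<|Y-Y'|<\infty$ almost surely, (\ref{R}) shows that $R_k(\gamma)$ decreases strictly from $1$ to $0$ as $\gamma$ goes from $0$ to $\infty$. Thus $\Sigma_k$ increases strictly with $C$, and as a function of $\gamma$ it increases strictly from $(C(1-\pi_k)+1)/2$ to $(C+1)/2$. This completes the proof of the formulas and of their dependence on the parameters.

To translate into the notation of \cite{B}, note that $m=C\mathcal H_{1,k}$, $B=B_{1,k}$ and $\M=\M_{1,k}$. By the symmetry between $Y$ and $Y'$,
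\[
A_k(\gamma):=\int_0^\infty\!\!\int_0^\infty\e^{-\gamma u}J_k(y)J_k(y+u)\,dy\,du=\frac{\pi_k^2}{2}R_k(\gamma).
\]
With a tilde denoting the Laplace transform, (\ref{I3}) shows that our formulas read
\[
\overline V=\frac{C+1}2\,\overline B+\frac{\widetilde{\M}_{1,k}(0)-C^2\widetilde{\mathcal H_{1,k}^2}(0)}{\Delta_0},
\qquad
\Sigma_k=\frac{C+1}2-\frac{CA_k(\gamma)}{\pi_k}.
\]
These are the general variance formula and the periodic Fano factor of \cite[section 4]{B}.

\subsection{Existence of a steady state}

We now relate the averages to other notions of steady state. Nothing in this subsection was needed to obtain (\ref{result}) or (\ref{per}).

\paragraph{Laplace final values} Iterating (\ref{gen}) gives
\begin{equation}\label{sum}
f(t)=\sum_{j\ge1}\E\,q(t-t_j),
\end{equation}
since the remainder $\E f(t-t_n)$ is at most $\P[t_n\le t]\sup_{[0,t]}|f|$ in absolute value, which tends to zero. Therefore
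\[
s\widetilde f(s)=\frac{s\,\widetilde q(s)}{1-\E\e^{-s\Delta}}\longrightarrow\frac1{\Delta_0}\int_0^\infty q(u)\,du=\overline f\qquad(s\downarrow0).
\]
So for every insertion law, $\overline B$ and $\overline V$ are the steady-state values in the sense used in the calculations of \cite{B}.

\paragraph{Nonlattice insertion} Call $\Delta$ nonlattice if it is not concentrated on the integer multiples of any one number. Suppose that the function $q$ in (\ref{sum}) is continuous and that
\begin{equation}\label{dri}
\sum_{n\ge0}\ \sup_{[n,n+1]}q<\infty .
\end{equation}
Then $f$ is bounded, because an interval of unit length contains on average at most $\E\nu(1)$ insertions. The key renewal theorem \cite[section XI.1]{Feller} states that if in addition $\Delta$ is nonlattice, then $f(t)$ converges as $t\to\infty$.

We apply this twice. A fixed time is almost surely not a delivery or degradation time, so the moments of $X(t)$ and $N_k(t)$ are continuous by dominated convergence. By (\ref{m}), $\e^{\gamma t}m(t)$ is nondecreasing, whence
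\[
\sup_{[n,n+1]}m\le\e^{2\gamma}\int_{n+1}^{n+2}m(u)\,du .
\]
Thus $m$ satisfies (\ref{dri}), and $B$ is bounded. Next, squaring (\ref{split}) shows that $\E[N_k(t)^2]$ solves (\ref{gen}) with
\[
q=\E[X^2]+2m(B-m)\le(C+2\sup B)\,m ,
\]
which is also continuous and satisfies (\ref{dri}). Hence $B$ and $V=\E[N_k^2]-B^2$ are bounded for every insertion law, so $\overline V$ is finite. For nonlattice $\Delta$ they converge, necessarily to $\overline B$ and $\overline V$.

\paragraph{Periodic insertion} Here the averaging cannot be dropped in general. Choose $\theta$ with $m(\theta)>0$. By (\ref{sum}), $B(\theta+n\Delta_0)\ge m(\theta)$ for all integers $n\ge0$, whereas $\overline B<m(\theta)$ once $\Delta_0$ is large. For such periods $B(t)$ has no limit. The same argument with $w$ in place of $m$ applies to $V(t)$.

\medskip
We have now proved the following.

\begin{theorem}\label{main}
Let particles be inserted at independent, identically distributed positive intervals of mean $\Delta_0<\infty$. Let them search independently of each other and of the insertion times, with capture density $J_k$ of mass $\pi_k>0$. Let each carry $C\geq 1$ resources with independent exponential lifetimes of rate $\gamma>0$.

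Then the long-time averages (\ref{avg}) of the mean and variance of $N_k(t)$ are finite and are given by (\ref{result}). They equal the Laplace final values, and they are ordinary limits if the insertion law is nonlattice. For periodic insertion the ratio $\overline V/\,\overline B$ is the number $\Sigma_k$ in (\ref{fano}), and:
\begin{enumerate}
\item[(i)] $\Sigma_k$ does not depend on $\Delta_0$;
\item[(ii)] $\Sigma_k$ is strictly increasing in $\gamma$ and in $C$;
\item[(iii)] $\Sigma_k$ satisfies
\[
\frac{C(1-\pi_k)+1}{2}<\Sigma_k<\frac{C+1}{2},
\]
and tends to the lower bound as $\gamma\to0$ and to the upper bound as $\gamma\to\infty$.
\end{enumerate}
\end{theorem}

The biological conclusions drawn in \cite{B} for periodic insertion follow. The Fano factor is below the Poisson value $1$ when $C=1$, and above it when $C\ge2$ and degradation is fast enough. Lowering $C$ with $C/\Delta_0$ fixed preserves the mean and lowers the variance. In the limit of slow degradation, a synapse with a smaller capture probability has a larger Fano factor.

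\section{Discussion}

The proof explains why the insertion rate drops out of the Fano factor. With a fixed schedule the particles contribute independently, so the mean and the variance are both sums of one-particle terms. Averaging over a period turns each sum into an integral divided by $\Delta_0$, and $\Sigma_k=\int w/\int m$ is a property of a single particle. A random schedule with the same mean spacing adds the nonnegative term involving $\M$ in (\ref{result}). We close with two remarks.

\subsection*{Higher moments}

The binomial-moment hierarchy of \cite[section 3]{B} was not needed above, but it too can be obtained without generating functions. Put $B_{r,k}(t)=\E\binom{N_k(t)}{r}$ for all real $t$. Vandermonde's identity applied to (\ref{split}) gives
\[
B_{r,k}(t)=\sum_{l=0}^r\E\binom{X(t)}{l}\;\E B_{r-l,k}(t-\Delta).
\]
For $l\ge1$, counting the sets of $l$ resources that are all present gives
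\[
\E\binom{X(t)}l=\binom Cl\int_0^t\e^{-l\gamma(t-y)}J_k(y)\,dy .
\]
Together these two identities are that hierarchy.

\subsection*{Sampling under periodic insertion}

The quantity $\overline V$ is obtained by measuring the variance at a fixed phase of the insertion cycle and then averaging over phases. If counts taken at uniformly random phases are pooled instead, the law of total variance adds the period average of $(B-\overline B)^2$. Statements (i)--(iii) concern $\overline V$, so this extra term should be removed before they are compared with pooled data.

\begin{thebibliography}{99}

\bibitem{Takacs} L. Tak\'acs, \emph{Introduction to the Theory of Queues}, Oxford University Press, 1962.

\bibitem{Liu} L. Liu, B. R. K. Kashyap, J. G. C. Templeton, On the $GI^X/G/\infty$ system, J. Appl. Probab. 27 (1990) 671--683.

\bibitem{Kim} H. Kim, P. C. Bressloff, Impulsive signaling model of cytoneme-based morphogen gradient formation, Phys. Biol. 16 (2019) 056005.

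\bibitem{B} P. C. Bressloff, Queuing model of axonal transport, Brain Multiphysics 2 (2021); arXiv:2110.06882.

\bibitem{B2} P. C. Bressloff, First-passage processes and the target-based accumulation of resources, arXiv:2011.02145.

\bibitem{GB} J. Giral-Barajas, P. C. Bressloff, Stochastic 1D search-and-capture as a $G/M/c$ queueing model, arXiv:2503.21883.

\bibitem{GLB} J. Giral-Barajas, S. Linn, P. C. Bressloff, Universality in the target arrival statistics of non-conservative search processes, arXiv:2606.16025.

\bibitem{Little} J. D. C. Little, A proof for the queuing formula $L=\lambda W$, Oper. Res. 9 (1961) 383--387.

\bibitem{Eckberg} A. E. Eckberg, Generalized peakedness of teletraffic processes, in: Proc. 10th International Teletraffic Congress, Montreal, 1983.

\bibitem{PW} G. Pang, W. Whitt, Infinite-server queues with batch arrivals and dependent service times, Probab. Engrg. Inform. Sci. 26 (2012) 197--220.

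\bibitem{DD} C. F. Daganzo, E. Diez-Roux, The variance of the number of customers in an infinite-server queueing system with an arbitrarily correlated arrival process, Queueing Syst. 19 (1995) 289--299.

\bibitem{IMM} A. Iksanov, A. Marynych, M. Meiners, Asymptotics of random processes with immigration I: scaling limits, arXiv:1405.0671; II: convergence to stationarity, arXiv:1311.6923.

\bibitem{JN} P. Jagers, O. Nerman, The growth and composition of branching populations, Adv. Appl. Probab. 16 (1984) 221--259.

\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Wiley, 1971.

\end{thebibliography}

\end{document}
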